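# Minimax Rates of Attitude Filtering on the Special Orthogonal Group 3 under Covariance Bounds: Coning and Sculling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately an attitude can be estimated when the sensor noise is specified by a bound on its covariance. A rigid body moves arbitrarily and carries a gyro and vector sensors with fixed non-collinear references. The gyro and vector noise sequences have zero mean and covariance matrices at most $s^2\mathbf I$ and $r^2\mathbf I$, with $s\le r$. Linearized Kalman theory predicts a mean square error of order $sr$, whatever the color or distribution of the noise. On $\mathbb{SO}(3)$ this prediction fails for every estimator. Let $L=1+\log(r/s)$. After at least $Lr/s$ samples and without gyro bias, the minimax error has order $sr$ for white Gaussian noise, $sr+(s^2r^2L)^{2/3}$ for colored Gaussian noise in independent sensors, $sr\sqrt L$ for arbitrary noise in independent sensors, and $srL$ for uncorrelated sensors, each capped at one. The last two rates persist when the noise is known to be exactly white in the wide sense. A time-varying gyro bias bounded by $\Gamma\le r$ adds $(\Gamma r^2)^{2/3}$. One recursive filter attains all four rates, with a gain chosen for the noise class.

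## I. Introduction

Attitude filtering recovers the orientation of a rigid body from a rate gyro and body-frame measurements of known directions. For a single set of directions the task is Wahba's problem [1], which is solved by a singular value decomposition (SVD) [2]. Filter QUEST [3] and REQUEST [4] reduce the noise by carrying old measurements forward with the gyro and averaging them with a fading memory. The fading factor is optimized for white noise in [5].

Gaussian filters, such as the multiplicative and invariant extended Kalman filters [6], [7], are tuned from noise covariances. This practice rests on a fact of linear theory. The error of a linear estimator in a linear model depends on the noise only through its covariance, and increases with it. The Kalman error is therefore guaranteed for every noise whose covariance is below the design value, Gaussian or not and colored or not [8]–[10]. On $\mathbb{SO}(3)$, a Cramér–Rao bound for Gaussian noise is given in [11]. For general nonlinear systems, [12] bounds the error of a filter that is robust to Wasserstein perturbations of a nominal noise law.

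Nonlinear complementary filters converge almost globally in the absence of noise [13], and their rejection of deterministic disturbances is studied in [14]. For noise that is independent from sample to sample, the error of a fixed-gain invariant filter converges in law under the conditions of [7]. Hashim, Brown and McIsaac [15] sought a mean square guarantee that holds for every motion and needs only a bounded, unknown, time-varying covariance. They proposed an Ito filter for white noise and a Stratonovich filter intended also for colored noise. Their analysis uses Brownian gyro noise and treats the reconstructed attitude as exact. The usual bridge to colored noise is the Wong–Zakai theorem [16], which gives no bound that is uniform over colors. This leaves the question answered here: what accuracy can any filter guarantee from covariance bounds?

Two effects separate this question from its linearization.

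1) *Coning.* A small oscillation of the gyro signal about two axes produces a net rotation about the third [17].
2) *Sculling.* A small angular oscillation multiplied by an oscillating vector produces a constant vector [18].

Both effects are classical in inertial navigation. In stochastic analysis they are anomalies of the Lévy area [19], which can even diverge [20]. Lyons and Yang [21] bounded the area of orthogonal series with sharp logarithmic weights, and we adapt their dyadic estimate. These works concern the response of a given integration scheme. They do not decide whether an estimator that also sees vector measurements can remove the effects.

We show that it cannot, and we find the cost. Let $s\le r$ be the gyro and vector noise levels per sample, and let $L=1+\log(r/s)$. The ratio $r/s$ is the number of samples in one Kalman time constant. After at least $Lr/s$ samples and without bias, the best mean square error that can be guaranteed for all motions has the following order, capped at one.

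| Noise, subject to the covariance bounds | Linearized model | $\mathbb{SO}(3)$ |
|---|---|---|
| White Gaussian, independent sensors | $sr$ | $sr$ |
| Colored Gaussian, independent sensors | $sr$ | $sr+(s^2r^2L)^{2/3}$ |
| Any law, independent sensors | $sr$ | $sr\sqrt L$ |
| Any law, uncorrelated sensors | $sr$ | $srL$ |

The first row is the familiar rate. To our knowledge, the upper and lower bounds in the other three rows are new. They show that 1) Kalman's second-order hypotheses do not guarantee the Kalman error on $\mathbb{SO}(3)$, however weak the noise; 2) colored Gaussian noise can be worse than white noise of larger covariance by an unbounded factor; and 3) the recursion of [3], [4] is optimal in order for each class, once its memory is shortened by the right amount.

Section II fixes the notation, and Section III defines the noise classes and the minimax error. Section IV proves the matching bounds. Section V evaluates the rates in an example, and Section VI concludes.

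## II. Mathematical Notation

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the order of symmetric matrices. For a finite set, $|J|$ is its cardinality. We write $[a]_\times b=a\times b$, $e_3=[0,0,1]^\top$, $\Delta x_k=x_k-x_{k-1}$ and $\ell(u)=1+\log u$. The plane orthogonal to $e_3$ is identified with $\mathbb C$, whose imaginary unit is $\mathbf i$. The positive constants $c,C$ depend only on the reference vectors and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

As in [15], the size of a rotation is $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I-R\}\in[0,1]$. If $A,B\in\mathbb{SO}(3)$ differ by an angle $\theta$, then

$$\|A^\top B\|_I=\tfrac14\|A-B\|^2=\sin^2(\theta/2).\tag{1}$$

Thus $\|\cdot\|_I$ is a squared error. For every $\hat R\in\mathbb{SO}(3)$, the triangle inequality gives

$$\|A^\top\hat R\|_I+\|B^\top\hat R\|_I\ge\tfrac18\|A-B\|^2.\tag{2}$$

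Let $\dot A=A[a(t)]_\times$ and $\dot B=B[b(t)]_\times$ with $A(0)=B(0)=\mathbf I$. Differentiating $AB^\top$ gives

$$\|A(t)-B(t)\|\le\int_0^t|a-b|.\tag{3}$$

If $|a(t)|\le\rho$, then (3) and one further integration give

$$\|A(t)-\mathbf I\|\le\rho t,\qquad \Big\|A(1)-\mathbf I-\Big[\int_0^1a\Big]_\times\Big\|\le\tfrac12\rho^2.\tag{4}$$

For constant $a,b$, the curve $e^{t[a]_\times}e^{t[b]_\times}$ has angular velocity $e^{-t[b]_\times}a+b$. Hence (3) and (4) yield

$$\|e^{[a]_\times}e^{[b]_\times}-e^{[a+b]_\times}\|\le\tfrac12|a||b|.\tag{5}$$

## III. Problem Formulation in Minimax Sense

Time is measured in samples, $k=1,\dots,T$. Let $v_1,\dots,v_m$ be known unit vectors, not all collinear. The attitude $R_k$, the gyro reading $g_k$ and the vector measurements $y_{i,k}$ satisfy

$$R_k=R_{k-1}e^{[\Omega_k]_\times},\qquad g_k=\Omega_k+b_k+\omega_k,\qquad y_{i,k}=R_k^\top(v_i+n_{i,k}).\tag{6}$$

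A *motion* is a deterministic choice of $R_0$, the angular velocities $\Omega_k$ and the biases $b_k$. The noise samples are stacked into $\omega\in\mathbb R^{3T}$ and $n\in\mathbb R^{3mT}$.

**Assumption 1.** The vectors $\omega$ and $n$ have zero mean, and

$$\mathrm{Cov}(\omega)\preceq s^2\mathbf I,\qquad\mathrm{Cov}(n)\preceq r^2\mathbf I,\qquad|b_k|\le\Gamma,\tag{7}$$

where $0<s\le r$ and $0\le\Gamma\le r$.

Condition (7) holds for stationary noise whose spectral density is below the corresponding white level. It also allows a time-varying covariance. The conditions $s,\Gamma\le r$ say that the gyro error over one sample is no larger than the error of one vector measurement.

**Definition 1.** The classes $\mathcal N_1\subset\mathcal N_2\subset\mathcal N_3\subset\mathcal N_4$ consist of the noise laws that satisfy Assumption 1 and the following conditions.

- $\mathcal N_4$: $\omega$ and $n$ are uncorrelated.
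- $\mathcal N_3$: $\omega$ and $n$ are independent.
- $\mathcal N_2$: they are independent and Gaussian, possibly degenerate.
- $\mathcal N_1$: in addition, samples at different times are independent.

These classes are invariant under deterministic rotations of the individual samples. It is therefore equivalent to add the vector noise in the body frame, as in [15].

**Definition 2.** An estimator is any measurable function $\hat R_T\in\mathbb{SO}(3)$ of the data up to time $T$. Its error is $\tilde R_T=R_T^\top\hat R_T$. The minimax error is

$$\mathcal R_j=\inf_{\hat R_T}\ \sup\ \mathbb E\|\tilde R_T\|_I,$$

where the supremum is over all motions with $|b_k|\le\Gamma$ and all laws in $\mathcal N_j$.

Define

$$\varepsilon=sr,\qquad\kappa=s/r,\qquad L=1+\log(1/\kappa),\qquad\beta=(\Gamma r^2)^{2/3},$$

$$\Psi_1=\varepsilon,\qquad\Psi_2=\varepsilon+(\varepsilon^2L)^{2/3},\qquad\Psi_3=\varepsilon\sqrt L,\qquad\Psi_4=\varepsilon L.\tag{8}$$

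Note that $\kappa L\le1$ and $\beta\le r^2$.

A rotation by $\theta$ about a unit axis $u$ moves $v_i$ by $2\sin(\theta/2)|u\times v_i|$. Since the $v_i$ are not all collinear,

$$\sum_i|A^\top v_i-B^\top v_i|^2\ge c\|A^\top B\|_I.\tag{9}$$

We use the following standard facts; see [22, Ch. 2] and [23, Thm. 3.20].

**Lemma 1.** (a) Let $\mathbb P,\mathbb P'$ be Gaussian laws with identity covariance whose means differ by $u$. Then $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-|u|^2/2}$, and their total variation distance is at most $|u|/2$.

(b) Let $W$ be Gaussian with covariance $\rho^2\mathbf I$, and let $f$ be a smooth complex function whose gradient grows at most polynomially. Then $\mathbb E|f(W)-\mathbb Ef(W)|^2\le\rho^2\mathbb E|\nabla f(W)|^2$.

Suppose that two scenarios have final attitudes $A$ and $B$, and that their data laws are as in (a) after scaling the coordinates. By (2), the two expected errors of any estimator add up to at least

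$$\tfrac1{16}e^{-|u|^2/2}\|A-B\|^2.\tag{10}$$

## IV. Minimax Attitude Filters on $\mathbb{SO}(3)$

### A. Gyro Integration under a Covariance Bound

We first study the gyro alone. Let $F(0)=P(0)=\mathbf I$ and, for $t\in(k-1,k]$,

$$\dot F=F[g_k]_\times,\qquad\dot P=P[\Omega_k+b_k]_\times.$$

The curve $P$ is deterministic, and the integration error $Q=FP^\top$ satisfies $\dot Q=Q[P\omega_k]_\times$. For an interval of integers $J=(a,b]$, put

$$Q_J=Q(a)^\top Q(b),\qquad X_J=\int_a^bP(t)\,\omega_{\lceil t\rceil}\,dt.$$

The vector $X_J$ is a sum of the $\omega_k$, $k\in J$, multiplied by deterministic matrices of norm at most one. Hence $\mathbb E|X_J|^2\le3s^2|J|$.

If $|J|\ge2$, split $J$ into an earlier part $J^-$ and a later part $J^+$ whose sizes differ by at most one. Let $\mathcal T(J)$ consist of $J$ and all the intervals obtained by repeated splitting. This tree has at most $2\ell(|J|)$ generations, and the intervals of each generation are disjoint. Following the dyadic area estimate in [21], define

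$$D_J=\sum_{k\in J}|\omega_k|^2+\sum_{J'\in\mathcal T(J)}|X_{J'}|^2,\qquad\text{so that}\qquad\mathbb ED_J\le9s^2|J|\,\ell(|J|).\tag{11}$$

Finally, let

$$\Phi_1(u)=s^2u,\qquad\Phi_2(u)=s^2u+\big(s^2u\,\ell(u)\big)^2,\qquad\Phi_3(u)=s^2u\,\ell(u).$$

**Lemma 2.** For every motion and every realization of the noise,

$$\|Q_J-\mathbf I\|\le|X_J|+\min\{2,D_J\}.\tag{12}$$

In class $\mathcal N_j$, $j=1,2,3$, we have $\mathbb E\|Q_J-\mathbf I\|^2\le C\Phi_j(|J|)$. The bound for $j=3$ also holds in $\mathcal N_4$.

**Proof:** We show by induction that

$$\|Q_J-e^{[X_J]_\times}\|\le D_J-|X_J|^2.\tag{13}$$

For $J=\{k\}$, both matrices are within $\frac12|\omega_k|^2$ of $\mathbf I+[X_J]_\times$ by (4). For larger $J$ we have $Q_J=Q_{J^-}Q_{J^+}$. By (5) and the induction hypothesis, the left side of (13) is at most

$$D_{J^-}-|X_{J^-}|^2+D_{J^+}-|X_{J^+}|^2+\tfrac12|X_{J^-}||X_{J^+}|\le D_{J^-}+D_{J^+}.$$

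The right side equals $D_J-|X_J|^2$. This proves (13), and (12) follows because two rotations are at distance at most 2.

Since $\min\{2,D_J\}^2\le2D_J$, the bound with $\Phi_3$ follows from (11) and (12), using only Assumption 1.

In $\mathcal N_2$ we have $\mathbb E(u^\top\omega)^4\le3s^4|u|^4$ for all $u$. Thus $|X_{J'}|^2$ has $L^2$ norm at most $Cs^2|J'|$, and $|\omega_k|^2$ has $L^2$ norm at most $Cs^2$. Minkowski's inequality gives $\mathbb ED_J^2\le C(s^2|J|\ell(|J|))^2$, which yields the bound with $\Phi_2$.

In $\mathcal N_1$ the factors $Q_{\{k\}}$ are independent. They satisfy $\|\mathbb EQ_{\{k\}}\|\le1$ and, by (4), $\|\mathbb EQ_{\{k\}}-\mathbf I\|\le\frac32s^2$. By (1),

$$\mathbb E\|Q_J-\mathbf I\|^2=\mathrm{Tr}\Big\{\mathbf I-\prod_{k\in J}\mathbb EQ_{\{k\}}\Big\}\le\tfrac92s^2|J|.\qquad\blacksquare$$

### B. Attitude Filter and Its Guaranteed Error

Fix an integer $N\ge1$ and consider the filter

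$$z_{i,k}=\Big(1-\frac1N\Big)e^{-[g_k]_\times}z_{i,k-1}+\frac1Ny_{i,k},\qquad\hat R_k\in\arg\max_{R\in\mathbb{SO}(3)}\sum_iv_i^\top Rz_{i,k}.\tag{14}$$

This is the recursion of [3], [4]. If $\sum_iz_{i,k}v_i^\top=USV^\top$ is an SVD, one may take $\hat R_k=V\mathrm{diag}(1,1,\det(UV))U^\top$ [2]. Put

$$\Phi_4(N)=\Phi_3(N)+sr\,\ell(N)+\big(s^4r^2N\ell(N)^4\big)^{1/3}.$$

**Theorem 1.** Consider (6) under Assumption 1, with any motion and any noise law in $\mathcal N_j$, $1\le j\le4$. For $T\ge N$, the filter (14) satisfies

$$\mathbb E\|\tilde R_T\|_I\le C\Big(e^{-2T/N}\sum_i|z_{i,0}|^2+\frac{r^2}N+\Gamma^2N^2+\Phi_j(N)\Big).\tag{15}$$

In particular, if $T\ge L/\kappa$, $z_{i,0}=0$ and $N=\lceil r^2/(\Psi_j+\beta)\rceil$, then

$$\mathbb E\|\tilde R_T\|_I\le C\min\{1,\Psi_j+\beta\}.\tag{16}$$

The bounds for $j=4$ hold even if $\omega$ and $n$ are correlated.

**Proof:** *Step 1: decomposition of the error.* Write $\ell=\ell(N)$ and $w_k=N^{-1}(1-1/N)^{T-k}$. Then $w_k\le N^{-1}e^{-(T-k)/N}$ and $\bar w=\sum_kw_k\in[\frac12,1]$. Solving (14) gives

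$$z_{i,T}=(1-1/N)^TF(T)^\top z_{i,0}+\sum_{k=1}^Tw_kF(T)^\top F(k)\,y_{i,k}.$$

We have $F(k)^\top F(T)=P(k)^\top Q_{(k,T]}P(T)$. By (3), $P(k)^\top P(T)$ is within $\Gamma(T-k)$ of $R_k^\top R_T$. Therefore $d_i=|z_{i,T}-\bar wR_T^\top v_i|$ satisfies

$$d_i\le e^{-T/N}|z_{i,0}|+\Gamma N+\sum_{k<T}w_k\|Q_{(k,T]}-\mathbf I\|+|S_i|,\tag{17}$$

where

$$S_i=\sum_kw_kQ(k)\bar n_{i,k},\qquad\bar n_{i,k}=P(k)R_k^\top n_{i,k}.$$

The sequence $\bar n$ has zero mean and covariance at most $r^2\mathbf I$.

The estimate $\hat R_T$ minimizes $\sum_i|z_{i,T}-\bar wR^\top v_i|^2$. The triangle inequality and (9) give

$$\|\tilde R_T\|_I\le C\sum_i\min\{1,d_i^2\}.\tag{18}$$

For $j\le3$ and $u\ge1$ we have $\Phi_j(u)\le(1+u/N)^4\Phi_j(N)$. Jensen's inequality and Lemma 2 then bound the mean square of the third term in (17) by $C\Phi_j(N)$, and by $C\Phi_3(N)$ when $j=4$. It remains to bound $\mathbb E\min\{1,|S_i|^2\}$.

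If $j\le3$, conditioning on $\omega$ gives $\mathbb E|S_i|^2\le3r^2\sum_kw_k^2\le3r^2/N$. This proves (15) for these classes.

*Step 2: dependent sensors.* Drop the index $i$. Divide $\{1,\dots,T\}$ into the nonempty blocks

$$J_q=(T-(q+1)N,\ T-qN]\cap\{1,\dots,T\},\qquad q\ge0.$$

On $J_q$ we can write $w_k=N^{-1}e^{-q}c_k$ with deterministic $c_k\in[0,1]$. Put

$$V_J=\sum_{k\in J}c_k\bar n_k,\qquad H_q=\sum_{J\in\mathcal T(J_q)}|V_J|^2.$$

Then $\mathbb E|V_J|^2\le3r^2|J|$ and $\mathbb EH_q\le6r^2N\ell$. For $|J|\ge2$,

$$Q(\max J^-)V_{J^-}+Q(\max J^+)V_{J^+}-Q(\max J)V_J=Q(\max J^-)(\mathbf I-Q_{J^+})V_{J^-}.$$

Sum this identity over the tree $\mathcal T(J_q)$. The left side telescopes, and (12) gives

$$\Big|\sum_{k\in J_q}c_kQ(k)\bar n_k\Big|\le|V_{J_q}|+\sum_{J\in\mathcal T(J_q),\,|J|\ge2}\big(|X_{J^+}|+D_{J^+}\big)|V_{J^-}|.$$

Here $\sum|X_{J^+}|^2\le D_{J_q}$. The values $D_J$ in any one generation add up to at most $D_{J_q}$, so $\sum D_{J^+}^2\le2\ell D_{J_q}^2$. By the Cauchy–Schwarz inequality, the right side is at most

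$$|V_{J_q}|+\sqrt{D_{J_q}H_q}+D_{J_q}\sqrt{2\ell H_q}.$$

Set $\bar V=\sum_qe^{-q}|V_{J_q}|$, $\bar D=\sum_qe^{-q/2}D_{J_q}$ and $\bar H=\sum_qe^{-q}H_q$. Summing over the blocks yields

$$N|S|\le\bar V+\sqrt{\bar D\bar H}+\bar D\sqrt{2\ell\bar H},\tag{19}$$

$$\mathbb E\bar V^2\le Cr^2N,\qquad\mathbb E\bar D\le Cs^2N\ell,\qquad\mathbb E\bar H\le Cr^2N\ell.$$

The last two terms in (19) need not be square integrable, so we use the truncation in (18). For $x\ge0$, $\min\{1,x^2\}$ is at most each of $x^2$, $x$ and $x^{2/3}$. Apply these three bounds to the three terms of (19), respectively:

$$\min\{1,|S|^2\}\le C\Big(\frac{\bar V^2}{N^2}+\frac{\bar D^{1/2}\bar H^{1/2}}N+\frac{\ell^{1/3}\bar D^{2/3}\bar H^{1/3}}{N^{2/3}}\Big).$$

Hölder's inequality, which needs no independence, now gives

$$\mathbb E\min\{1,|S|^2\}\le C\Big(\frac{r^2}N+sr\ell+(s^4r^2N\ell^4)^{1/3}\Big).$$

This proves (15) for $j=4$.

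*Step 3: choice of the gain.* Let $\Psi=\Psi_j+\beta$. Since $\|\tilde R_T\|_I\le1$, we may assume $\Psi\le1$. For $j=2$ this implies $(\varepsilon^2L)^{2/3}\le\varepsilon\sqrt L$. Thus in all cases $\varepsilon\le\Psi\le2\varepsilon L+\beta\le3r^2$. It follows that

$$r^2/\Psi\le N\le4r^2/\Psi,\qquad N\le\lceil1/\kappa\rceil\le T,\qquad\ell\le2L.$$

Hence $r^2/N\le\Psi$ and $\Gamma^2N^2\le16\beta^3/\Psi^2\le16\Psi$. Up to a constant, $\Phi_1(N),\dots,\Phi_4(N)$ are bounded respectively by

$$\frac{\varepsilon^2}\Psi,\qquad\frac{\varepsilon^2}\Psi+\frac{(\varepsilon^2L)^2}{\Psi^2},\qquad\frac{\varepsilon^2L}\Psi,\qquad\frac{\varepsilon^2L}\Psi+\varepsilon L+\frac{(\varepsilon L)^{4/3}}{\Psi^{1/3}}.$$

The $j$th expression is at most $3\Psi$, because $\Psi\ge\Psi_j$. This proves (16). $\blacksquare$

### C. Coning and Sculling Noise

The lower bounds rest on two constructions. In a commutative model, a gyro error $\theta$ after $N$ samples requires a covariance of order $\theta^2/N$. On $\mathbb{SO}(3)$, a covariance of order $\theta/(N\log N)$ is also enough, because every octave of a circularly polarized noise contributes the same rotation.

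For $\zeta\in(\mathbb R^3)^N$, write $R_k^\zeta=e^{[\zeta_1]_\times}\cdots e^{[\zeta_k]_\times}$.

**Lemma 3** (Coning). There is $N_0$ such that, for all $N\ge N_0$ and $0<\theta\le1$, some centered Gaussian vector $\zeta$ satisfies

$$\mathrm{Cov}(\zeta)\preceq\frac{C\theta}{N\log N}\mathbf I$$

and, with probability at least $3/4$,

$$\max_k|\zeta_k|\le N^{-1/2},\qquad\|R_N^\zeta-\mathbf I\|\ge\theta/4.\tag{20}$$

**Proof:** Let $M=\lfloor N^{1/4}\rfloor$, and let $\gamma_\nu$ be independent circular complex Gaussian variables with $\mathbb E|\gamma_\nu|^2=1$. For a constant $a>0$ chosen below, define the planar vectors

$$x_k=a\sum_{\nu=M}^{M^2}\frac{\gamma_\nu}\nu e^{2\pi\mathbf i\nu k/N},\qquad\zeta_k=\Delta x_k.$$

The coefficient of $\gamma_\nu e^{2\pi\mathbf i\nu k/N}$ in $\zeta_k$ has modulus at most $2\pi a/N$. The exponentials are orthogonal with squared norm $N$, so $\mathrm{Cov}(\zeta)\preceq(Ca^2/N)\mathbf I$. Also,

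$$\mathbb E|x_k|^2\le\frac{2a^2}M,\qquad\mathbb E|\zeta_k|^2\le\frac{Ca^2M^2}{N^2},\qquad\mathbb E\max_k|\zeta_k|\le\frac{2\pi aM^2}N\le\frac{2\pi a}{\sqrt N}.\tag{21}$$

Let $x(t)$ interpolate the $x_k$ linearly. This closed polygon has signed area

$$\mathcal A=\frac12\sum_{k=1}^N\mathrm{Im}(\bar x_{k-1}x_k)=a^2\sum_\nu\frac{d_\nu}\nu|\gamma_\nu|^2,\qquad d_\nu=\frac N{2\nu}\sin\frac{2\pi\nu}N.$$

For $N\ge16$ we have $\nu\le N/4$, so $d_\nu\in[2,\pi]$. Choose $a$ such that $\mathbb E\mathcal A=\theta$. Then

$$a^2\le\frac\theta{2\log M},\qquad\mathrm{Var}\,\mathcal A\le\frac{Ca^4}M.\tag{22}$$

This gives the covariance bound.

Let $\dot R=R[\dot x]_\times$ with $R(0)=\mathbf I$, so that $R(N)=R_N^\zeta$. Put $B(t)=e^{[x(0)]_\times}R(t)e^{-[x(t)]_\times}$. The formula for the derivative of the exponential map gives

$$\dot B=B\Big[e^{[x]_\times}\dot x-\int_0^1e^{u[x]_\times}\dot x\,du\Big]_\times.$$

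By (4), the vector in brackets is within $|x|^2|\dot x|$ of $\frac12x\times\dot x$. The latter is parallel to $e_3$ and has integral $\mathcal Ae_3$. Hence (3) gives

$$\|B(N)-e^{\mathcal A[e_3]_\times}\|\le\varrho,\qquad\varrho=\int_0^N|x|^2|\dot x|\,dt.$$

Since $x(N)=x(0)$, the rotation $B(N)$ is conjugate to $R_N^\zeta$. Thus

$$\|R_N^\zeta-\mathbf I\|\ge2|\sin(\mathcal A/2)|-\varrho.$$

By (21), the Cauchy–Schwarz inequality and the Gaussian fourth moment, $\mathbb E\varrho\le Ca^3\le C\theta(\log M)^{-3/2}$. Apply the inequalities of Markov and Chebyshev to this bound, (21) and (22). With probability tending to one as $N\to\infty$, uniformly in $\theta$, we have

$$|\mathcal A-\theta|\le\theta/2,\qquad\varrho\le\theta/8,\qquad\max_k|\zeta_k|\le N^{-1/2}.$$

Since $2\sin(\theta/4)-\theta/8\ge\theta/4$, this proves (20). $\blacksquare$

The second construction starts from a white noise that carries no signal. A small phase modulation turns it into a unit signal plus a noise with a controlled second moment.

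**Lemma 4** (Sculling). For all sufficiently large $N$, there are a vector $Z\in\mathbb C^N$ with independent circular Gaussian entries and a real sequence $x_0,\dots,x_N$, linear in the real and imaginary parts of $Z$, such that $x_0=x_N=0$,

$$\mathrm{Cov}(\Delta x)\preceq\frac CN\mathbf I,\qquad\mathbb E|\Delta x|^2\le CN^{-3/4},\tag{23}$$

and, for all $a\in\mathbb C^N$,

$$\mathbb E\Big|\sum_{k=1}^Na_k\big(Z_ke^{\mathbf ix_k}-1\big)\Big|^2\le\frac{CN}{\log^2N}|a|^2.\tag{24}$$

**Proof:** Put $\lambda=\log N$. All sums over $\nu$ run over the integers in $[\lambda,N^{1/4}]$. For large $N$,

$$H=\sum_\nu\frac1\nu\asymp\lambda,\qquad\sum_\nu\frac1{\nu^2}\le\frac C\lambda.$$

The vectors $\varphi_\nu(k)=\sqrt{2/N}\sin(\pi\nu k/N)$, $k=1,\dots,N$, are orthonormal. Define

$$K=\sum_\nu\frac\lambda\nu\varphi_\nu\varphi_\nu^\top,\qquad\rho^2=\frac N{\lambda H}.$$

Then $\|K\|\le1$ and $\rho^2\asymp N/\lambda^2$. Let $W,W'\in\mathbb R^N$ be independent centered Gaussian vectors with covariance $\rho^2\mathbf I$, and set

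$$Z=W'-\mathbf iW,\qquad x=KW,\qquad x_0=0,\qquad U_k=Z_ke^{\mathbf ix_k}.$$

Clearly $x_N=0$. We have $\Delta\varphi_\nu=2\sin(\pi\nu/(2N))\chi_\nu$, where the vectors $\chi_\nu(k)=\sqrt{2/N}\cos(\pi\nu(k-\frac12)/N)$ are orthonormal. So the map $W\mapsto\Delta x$ has norm at most $\pi\lambda/N$ and rank at most $N^{1/4}$. This proves (23).

We next compute the mean of $U_k$. The variance of $x_k$ satisfies

$$q_k=\rho^2\sum_lK_{kl}^2\le\frac{2\rho^2\lambda^2}N\sum_\nu\frac1{\nu^2}\le\frac C\lambda.$$

Gaussian integration by parts gives

$$\mu_k=\mathbb EU_k=\rho^2K_{kk}e^{-q_k/2}=\Big(1-\frac1H\sum_\nu\frac{\cos(2\pi\nu k/N)}\nu\Big)e^{-q_k/2}.$$

Thus $|\mu_k|\le2$. By orthogonality of the cosines,

$$\sum_k|\mu_k-1|^2\le\frac N{H^2}\sum_\nu\frac1{\nu^2}+\sum_kq_k^2\le\frac{CN}{\lambda^2}.\tag{25}$$

It remains to bound the fluctuations. Let $\Lambda<\infty$ be the smallest constant such that

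$$\mathbb E\Big|\sum_ka_k(U_k-\mu_k)\Big|^2\le\Lambda|a|^2\qquad\text{for all }a\in\mathbb C^N.$$

The function $f=\sum_ka_kU_k$ has derivatives

$$\frac{\partial f}{\partial W_l'}=a_le^{\mathbf ix_l},\qquad\frac{\partial f}{\partial W_l}=-\mathbf ia_le^{\mathbf ix_l}+\mathbf i\sum_kK_{kl}a_kU_k.$$

The last sum is again a deterministic combination of the $U_k$. Separating its mean and using the definition of $\Lambda$, we get

$$\sum_l\mathbb E\Big|\sum_kK_{kl}a_kU_k\Big|^2\le4|a|^2+\Lambda\rho^{-2}\sum_kq_k|a_k|^2.$$

Lemma 1(b) therefore gives $\Lambda\le11\rho^2+2\Lambda\max_kq_k$. For large $N$ we have $\max_kq_k\le\frac14$, so $\Lambda\le22\rho^2$. Together with (25), this proves (24). $\blacksquare$

### D. Lower Bound for Every Attitude Estimator

**Theorem 2.** Consider (6) under Assumption 1, and let $T\ge L/\kappa$. For $1\le j\le4$ and every estimator, there are a motion and a noise law in $\mathcal N_j$ such that

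$$\mathbb E\|\tilde R_T\|_I\ge c\min\{1,\Psi_j+\beta\}.\tag{26}$$

The motion can be chosen with $R_0=\mathbf I$ and $|\Omega_k|\le\max\{\Gamma,\kappa^{1/5}\}$. For $j=4$ and $\Gamma=0$, one noise law works for all estimators. Together with Theorem 1, (26) gives

$$\boxed{\ \mathcal R_j\asymp\min\{1,\Psi_j+\beta\},\qquad j=1,2,3,4.\ }$$

**Proof:** Fix an estimator, and let $\mathcal W$ be its worst expected error over the stated motions and the class under consideration. It suffices to prove $\mathcal W\ge c\min\{1,\psi\}$ for each summand $\psi$ of $\Psi_j+\beta$.

Each construction uses only the last $N$ samples, where $N\le\lceil L/\kappa\rceil\le T$. Before these samples the body rests at $\mathbf I$, and the noise and bias are zero. We renumber the last samples $1,\dots,N$. The bias is zero unless stated otherwise.

*Step 1: the terms $\varepsilon$ and $\beta$ in $\mathcal N_1$.* Let $\omega$ and $n$ be independent Gaussian vectors with covariances $s^2\mathbf I$ and $r^2\mathbf I$. Compare rest with the motion $\Omega_k=(\theta/N)e_3$, where $0<\theta\le1$. The final attitudes are at distance at least $\theta/2$, and the shift in (10) satisfies

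$$|u|^2\le\frac{\theta^2}{s^2N}+\frac{mN\theta^2}{r^2}.\tag{27}$$

Take $N=\lceil1/\kappa\rceil$ and $\theta^2=\min\{1,\varepsilon\}$. Then $|u|^2\le1+2m$ and $|\Omega_k|\le\kappa$, so (10) gives $\mathcal W\ge c\min\{1,\varepsilon\}$.

For the bias term we may assume $\beta\ge\varepsilon$. Take $N=\lceil r^2/\beta\rceil\le\lceil1/\kappa\rceil$ and $\theta^2=\min\{1,\beta\}$. Now $\theta/N\le\beta^{3/2}/r^2=\Gamma$, so the rotating body may have bias $b_k=-\Omega_k$. This removes the first term of (27), and the second is at most $2m$. Hence $\mathcal W\ge c\min\{1,\beta\}$.

*Step 2: reductions.* The remaining terms are $\psi=(\varepsilon^2L)^{2/3}$, $\varepsilon\sqrt L$ and $\varepsilon L$. Multiplying $s$ and $r$ by a common factor below one shrinks the noise classes and preserves $\kappa$. We may therefore assume $\psi\le1$. Then $\psi\le\varepsilon L$, and Step 1 suffices if $L$ is bounded or $\psi\le\varepsilon$. So we assume that $\varepsilon\le\psi\le1$ and that $\kappa$ is below a sufficiently small constant.

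In Steps 3 and 4 we have $\psi\le\varepsilon\sqrt L$, and we take $N=\lceil r^2/\psi\rceil$. Using $\kappa L\le1$, we get

$$\kappa^{-1/2}\le r^2/\psi\le1/\kappa,\qquad N\le2r^2/\psi,\qquad\log N\asymp L.\tag{28}$$

A motion $\Omega=\zeta$ that satisfies (20) thus has $|\Omega_k|\le\kappa^{1/4}$. Below, $c_0\le\frac12$ is a sufficiently small positive constant.

*Step 3: $\psi=(\varepsilon^2L)^{2/3}$ in $\mathcal N_2$.* Take $\zeta$ from Lemma 3 with $\theta=c_0\sqrt\psi$. Its covariance has norm at most

$$\frac{Cc_0\psi^{3/2}}{r^2L}=Cc_0s^2\le s^2.$$

Let $n$ be Gaussian with covariance $r^2\mathbf I$, independent of $\zeta$. We compare two kinds of scenario.

- (a) The body is at rest and $\omega=\zeta$.
- (b) The angular velocity is a fixed realization of $\zeta$, and $\omega=0$.

In both cases the gyro reads $\zeta$. Given this reading, the scaled vector measurements are Gaussian, with a shift $u(\zeta)$ such that

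$$|u(\zeta)|^2\le\frac m{r^2}\sum_k\|R_k^\zeta-\mathbf I\|^2.$$

In scenario (a) we have $Q(k)=R_k^\zeta$. Lemma 2 and (28) give

$$\mathbb E|u(\zeta)|^2\le\frac{CN}{r^2}\Phi_2(N)\le C\Big(\kappa^2N^2+\frac{\varepsilon^4L^2}{\psi^3}\Big)\le C.$$

Hence, with probability at least $\frac12$, both (20) and $|u(\zeta)|^2\le C$ hold. Apply (10) to each such $\zeta$ and integrate over this event. The contributions of (a) and (b) are each at most $\mathcal W$. Therefore $2\mathcal W\ge c\theta^2$, so $\mathcal W\ge c\psi$.

*Step 4: $\psi=\varepsilon\sqrt L$ in $\mathcal N_3$.* Take $\zeta$ from Lemma 3 with $\theta=1$, and put $p=c_0\psi$.

- (a) The body is at rest and $n=0$. The gyro noise equals $\zeta$ on an independent event of probability $p$, and is zero otherwise. Its covariance has norm at most $Cp/(NL)\le Cc_0s^2$.
- (b) The angular velocity is a fixed realization of $\zeta$, and $\omega=0$. Put $n^*_{i,k}=R_k^\zeta v_i-v_i$. The vector noise equals $n^*$ or $-n^*$ with probability $p$ each, and is zero otherwise. Its covariance has norm at most $8pmN\le16mc_0r^2$.

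Both laws are in $\mathcal N_3$ for small $c_0$. In each scenario there is an event of probability $p$ on which the data are $g_k=\zeta_k$ and $y_{i,k}=v_i$. The final attitude is $\mathbf I$ in (a) and $R_N^\zeta$ in (b). Apply (2) and integrate over the $\zeta$ that satisfy (20). This gives

$$2\mathcal W\ge p\cdot\tfrac34\cdot\tfrac18\cdot\tfrac1{16}.$$

*Step 5: $\psi=\varepsilon L$ in $\mathcal N_4$.* Take $N=\lceil L/\kappa\rceil$, so that $\log N\asymp L$, and put $p=c_0\psi$. Let $Z$ and $x$ be as in Lemma 4, and let $\tau_1,\tau_2,\tau_3$ be independent fair signs, independent of $Z$. Write $v_i^\circ\in\mathbb C$ for the part of $v_i$ orthogonal to $e_3$. On an independent event of probability $p$, set

$$\omega_k=-\tau_1\Big(\Delta x_k-\frac{\tau_3\pi}{2N}\Big)e_3,\qquad n_{i,k}=\tau_2v_i^\circ\big(Z_ke^{\mathbf ix_k}-1\big).\tag{29}$$

Off this event, set $\omega=0$ and $n=0$. The signs make $\omega$ and $n$ centered and uncorrelated. By (23) and (24),

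$$\|\mathrm{Cov}(\omega)\|\le\frac{Cp}N\le Cc_0s^2,\qquad\|\mathrm{Cov}(n)\|\le\frac{CpN}{L^2}\le Cc_0r^2.$$

For small $c_0$, this defines a law in $\mathcal N_4$ that depends on neither the estimator nor the motion.

We now average over motions. Let $\vartheta$ be a random walk from $\vartheta_0=0$, independent of the noise, with independent centered Gaussian steps of standard deviation $N^{-1/4}$. For $\varsigma=\pm1$, put

$$\theta_k=\vartheta_k+\frac{\varsigma\pi k}{2N},\qquad\Omega_k=-(\Delta\theta_k)e_3.$$

Then $R_k^\top$ acts on the plane as multiplication by $e^{\mathbf i\theta_k}$. By the Gaussian tail bound, $\max_k|\Omega_k|\le N^{-1/5}\le\kappa^{1/5}$ except with a probability $\delta_N\to0$.

Consider the event that (29) is active and $(\tau_1,\tau_2,\tau_3)=(1,1,\varsigma)$. It has probability $p/8$ and is independent of $(\vartheta,Z)$. Put $\phi=\vartheta+x$. On this event,

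$$g_k=-(\Delta\phi_k)e_3,\qquad y_{i,k}=v_i^\circ Y_k+(e_3^\top v_i)e_3,\qquad\theta_N=\phi_N+\frac{\varsigma\pi}2,$$

where

$$Y_k=Z_k\exp\Big(\mathbf i\phi_k+\mathbf i\frac{\varsigma\pi k}{2N}\Big).$$

The data are a function of $(\phi,Y)$ that does not involve $\varsigma$. The error is therefore a function $f_\varsigma(\phi,Y)\in[0,1]$. For the same $(\phi,Y)$, the two final attitudes differ by a half turn, so (2) gives $f_++f_-\ge\frac12$.

Given $Z$, the increments of $\phi$ are those of $\vartheta$ shifted by $\Delta x$. By Lemma 1(a) and (23), the total variation distance between the laws of $(\phi,Z)$ and $(\vartheta,Z)$ is at most

$$\tfrac12N^{1/4}\,\mathbb E|\Delta x|\le CN^{-1/8}.$$

Under the second law, $Z$ is independent of the first component and has independent circular entries. The map $(\phi,Z)\mapsto(\phi,Y)$ only changes the phases of these entries, so it preserves that law. Hence, for both signs $\varsigma$, the law of $(\phi,Y)$ is within $CN^{-1/8}$ of the law of $(\vartheta,Z)$.

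Discard the motions that violate the bound on $|\Omega_k|$, average over the others, and add the two signs. We obtain

$$2\mathcal W\ge\frac p8\Big(\frac12-CN^{-1/8}-2\delta_N\Big)\ge\frac p{32}$$

for small $\kappa$. This proves (26).

Finally, let $j=4$ and $\Gamma=0$. Depending on $\kappa$, the proof used either the single noise law of Step 1 or the single noise law of Step 5. Neither depends on the estimator. $\blacksquare$

### E. Stochastic Attitude Filters: White vs Colored Noise

Let $\Gamma=0$ and $T\ge L/\kappa$ in this subsection. The linearized error model is a random walk with step variance $s^2$, observed in noise of variance of order $r^2$. Its steady-state Kalman error is of order $sr$, and this guarantee is valid in all four classes.

**Corollary 1.** For $j=3,4$, Theorem 2 remains true when the noise is required to satisfy $\mathrm{Cov}(\omega)=s^2\mathbf I$ and $\mathrm{Cov}(n)=r^2\mathbf I$. In particular, there is a noise law with exactly white and mutually uncorrelated components under which every estimator, even one that knows the law, has worst-case error over motions at least $c\min\{1,srL\}$.

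**Proof:** Add to $\omega$ an independent vector that is zero with probability $1-\delta$ and is otherwise centered Gaussian with covariance $\delta^{-1}(s^2\mathbf I-\mathrm{Cov}(\omega))$. Treat $n$ in the same way, independently. The class is preserved, the covariances become exactly white, and every expected error changes by at most $2\delta$. Take $\delta$ to be a quarter of the lower bound in (26). $\blacksquare$

The factor $L$ does not disappear when $s$ and $r$ tend to zero at a fixed ratio. It affects the leading term of the small-noise error.

For the continuous-time limit, let $h$ be the sampling period, and let $\sigma^2$ and $\eta^2$ be the spectral levels of the gyro and vector noise. Then $s=\sigma\sqrt h$ and $r=\eta/\sqrt h$, so that $\varepsilon=\sigma\eta$ and $L=1+\log(\eta/(\sigma h))$.

**Corollary 2.** Fix $\sigma,\eta>0$ and let $h\to0$, with $T\ge L/\kappa$ and no bound on the angular velocity. Then $\mathcal R_1\asymp\min\{1,\sigma\eta\}$, whereas $\liminf\mathcal R_2\ge c$. The constant $c$ does not depend on $\sigma$ or $\eta$.

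**Proof:** Here $\Psi_1=\sigma\eta$ is fixed and $\Psi_2\to\infty$. Apply Theorem 2. $\blacksquare$

Thus no filter, in the sense of Ito, Stratonovich or any other calculus, has a sampled form whose error is small uniformly over all motions, all sampling rates and all colored Gaussian noises below a given white level. This does not contradict the theorems of [15], which concern Brownian gyro noise. For filter design, the results have three consequences.

1) With independent sensors, colored Gaussian noise costs at most a constant factor as long as $L\le(sr)^{-1/2}$. The white-noise tuning $N\asymp r/s$ is then optimal in order.
2) The upper bound for $\mathcal N_2$ uses Gaussianity only through $\mathbb E(u^\top\omega)^4\le3s^4|u|^4$. Independence of the sensors and this fourth-moment bound are therefore enough for the same guarantee.
3) If only second moments are known and the rate in (8) is below one, an order-optimal memory is $N\asymp r/(s\sqrt L)$ for independent sensors and $N\asymp r/(sL)$ otherwise.

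## V. Example

Take the noise levels of [15], namely $0.5$ rad/s for the gyro and $0.15$ for the vectors. Suppose that the sampling rate is 1 kHz and that there is no bias. Then $s=5\times10^{-4}$, $r=0.15$ and $L\approx6.7$. The table evaluates (8) and the memory of Theorem 1.

| Class | $\mathcal N_1$ | $\mathcal N_2$ | $\mathcal N_3$ | $\mathcal N_4$ |
|---|---|---|---|---|
| $\Psi_j$ | $7.5\times10^{-5}$ | $8.6\times10^{-5}$ | $1.9\times10^{-4}$ | $5.0\times10^{-4}$ |
| $N$ | 300 | 261 | 116 | 45 |

These numbers are values of the rate formulas, not simulation results, and they omit the constants $c$ and $C$. They illustrate that the Gaussian coning term is minor at ordinary sampling rates, while the logarithms of the last two classes multiply the leading term.

## VI. Conclusion

In linear filtering, a covariance bound fixes the accuracy that can be guaranteed. On $\mathbb{SO}(3)$ the answer also depends on the color of the noise, on its higher moments and on the dependence between the sensors. For fixed non-collinear references and $s,\Gamma\le r$, the minimax error after at least $Lr/s$ samples was determined up to constants in four noise classes. Coning sets the rate for independent sensors, sculling sets it for uncorrelated sensors, and a fading-memory solution of Wahba's problem attains every rate.

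These are worst-case results at a given time. The noise laws in the logarithmic lower bounds are nonstationary, and in $\mathcal N_3$ and $\mathcal N_4$ they consist of rare bursts. The bias may vary freely within its bound, so the gain from learning a constant bias is not addressed. The exact constants, and the rates under a fixed bound on the physical angular velocity, remain open.
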